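\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\Good}{\textsf{Good}}
\newcommand{\Bad}{\textsf{Bad}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Competitive Limits for the Maximum Age-of-Information\\ with Non-Communicating Base Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum Age-of-Information of $N\geq 2$ users who move among $M$ cells, with mobility and channels chosen by an adversary. Bhattacharjee and Sinha showed that serving the oldest user in each cell is $2N$-competitive for every $M$. That rule requires a base station to know ages that were determined in other cells. We ask how much of this knowledge can be removed when base stations do not communicate with one another and users observe only their own locations and receptions. If users report to their base station over any fixed finite alphabet, then, over unbounded horizons, every deterministic policy has competitive ratio at least $\lfloor M/2\rfloor$. An alphabet of $O(\log NM)$ symbols suffices for a ratio of $O(NM)$, so the linear growth in $M$ is tight for each fixed $N$. If users report nothing and $M\geq 2$, then no deterministic policy is competitive, and the optimal randomized ratio against an oblivious adversary is $\Theta(N\ln N)$, even with shared randomness.
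\end{abstract}

\section{Introduction}
The \emph{Age-of-Information} (AoI) of a user is the time that has passed since it last received a fresh update \cite{book}. Bhattacharjee and Sinha \cite{BS} considered $N$ users moving among $M$ base stations (BSs) under the control of an adversary. Their \textsf{Cellular Max-Age} (\textsf{CMA}) policy lets each BS serve the oldest user in its cell, and it is $2N$-competitive for the maximum age. They stress two features of this result: the policy is distributed, and the bound does not involve $M$. However, a BS cannot observe the age of a mobile user. The age depends on receptions in other cells, and it is an unbounded integer that has to be delivered somehow. This raises the following question: does the guarantee survive if a BS is told only a bounded amount, or nothing, about what happened elsewhere? We show that bounded user reports force every deterministic policy to pay a factor linear in $M$, and that without reports even randomized policies lose a factor of order $\ln N$.

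The adversarial model was introduced in \cite{BBS} for the average age of static users. The paper \cite{BS} complements its upper bound with an $\Omega(N/\ln N)$ lower bound that uses a single cell; see also the longer treatment in \cite{SB}. Knowledge of the current channel states is studied in \cite{MBS}. Banerjee and Ulukus \cite{BU} compare deterministic and randomized schedules against a jammer with a budget, and Zhao and Kadota \cite{ZK} treat a single BS with imperfect knowledge of the ages in a stochastic model. In distributed computing, the bounded time-stamps of Israeli and Li \cite{IL} represent recency by finitely many labels, provided that a process can read all current labels when choosing its own. A user in our model cannot do so. We know of no earlier lower bound on the cost of keeping the BSs of the adversarial model apart.

\head{Contributions:} Table \ref{summary} lists our results next to those of \cite{BS}. The two lower bounds, Theorems \ref{finite} and \ref{silent}, are the main results. For Theorem \ref{finite}, we use a potential function to reach a history after which a user can cheaply be made to send any report that it would send while starving. Half of the BSs, roughly, can then be misled once each. For Theorem \ref{silent}, a BS that might be responsible for any subset of the users is made to search for them on many time scales at once. Concentrating its attempts on one scale neglects the finer ones, and an inequality across scales shows that acknowledgements then gain only a constant factor over blind random scheduling.

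With finite reports, our bounds leave a gap of $O(N)$. The lower bounds do not cover policies that exchange messages over a backhaul. We have not optimized the absolute constants.

\begin{table}[t]
\centering\small
\caption{Competitive ratios $\eta$ for the maximum age, by what the users report ($N,M\geq2$).}\label{summary}
\smallskip
\begin{tabular}{llccc}
\toprule
Reports & Policies & Upper bound & Lower bound & Gap\\
\midrule
Exact ages \cite{BS} & deterministic & $2N$ & $\Omega(N/\ln N)$ & $O(\ln N)$\\
Finite alphabet (this paper) & deterministic & $O(NM)$ & $\lfloor M/2\rfloor$ & $O(N)$\\
None (this paper) & deterministic & -- & $\infty$ & --\\
None (this paper) & randomized & $O(N\ln N)$ & $\Omega(N\ln N)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}
We use the network of \cite{BS}, with $N\geq2$ users and $M$ disjoint cells. An \emph{input} $\sigma$ specifies, for each slot $t=1,\dots,T$, the cell of every user and the state of its channel, \Good{} or \Bad. Both are arbitrary. In each slot, each BS may transmit a fresh update to one user in its cell without knowing the channel states. The user decodes the packet exactly when its channel is \Good, and the BS learns whether it did.

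\head{Local policies:} Every device knows $N$, $M$, its own identity and the slot number, and has unlimited memory and computing power. A \emph{$q$-ary local policy} acts as follows in each slot.
\begin{enumerate}
\item Each user sends its BS a \emph{report} from an alphabet of $q$ symbols, which arrives whatever the channel state. The report may depend on the cells the user has occupied, including the present one, and on the packets it has decoded and their times. A packet may carry arbitrary control information from the BS that sent it. A user observes nothing else.
\item Each BS chooses whom to serve from its own history. This consists of the identities and reports of the users in its cell, now and in the past, and the outcomes of its own earlier transmissions.
\end{enumerate}
The number $q$ may depend on $N$ and $M$, but not on $T$. A policy with $q=1$ is called \emph{silent}. With an infinite alphabet the users could report their ages, and \textsf{CMA} would be local. In a randomized policy, all devices may share an unlimited random seed.

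\head{Cost Metric:} The age $h_i(t)$ is $t$ minus the last slot before $t$ in which user $i$ decoded a packet, where slot $0$ counts as a reception. The cost of a schedule is $\sum_{t=1}^T C(t)$, with $C(t)=\max_i h_i(t)$.

\head{Performance index:} Let $\OPT(\sigma)$ be the least cost of a schedule that is chosen centrally with full knowledge of $\sigma$. The competitive ratio of a policy $\mathcal A$ is
\[
\eta^{\mathcal A}=\sup_\sigma \frac{\mathbb E(\text{cost of $\mathcal A$ on $\sigma$})}{\OPT(\sigma)},
\]
where $\sigma$ ranges over all finite inputs. The adversary thus knows the policy but not the seed. As in \cite{BS}, we bound \OPT{} from below by the following observation. If some user is \Bad{} in every slot of an interval $I$ except possibly the last, then every schedule satisfies
\begin{equation}\label{quad}
\sum_{t\in I}C(t)\geq \tfrac12|I|(|I|+1).
\end{equation}
Symbols introduced inside a proof are local to that proof.

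\section{Achievability}
We begin with the silent policy \textsf{RAND}, in which each BS serves a uniformly random user of its cell, independently in every slot.

\begin{theorem}\label{rand}
For every $M$, $\eta^{\textsf{RAND}}\leq 2N\ln N+2N+3$.
\end{theorem}

\noindent\textsc{Proof:} Cut time into consecutive phases, ending a phase as soon as every user has been \Good{} in it. The last phase may be incomplete. Let $\Delta_j$ be the length of phase $j$, with $\Delta_j=0$ for $j\leq0$. By \eqref{quad}, $\OPT\geq\frac12\sum_j\Delta_j(\Delta_j+1)$.

The probability that some user is not served during $r$ given complete phases is at most $\pi_r=\min(1,Ne^{-r/N})$. Hence, in the $k$th slot of phase $j$, the expected maximum age is at most $k+\sum_{r\geq0}\pi_r\Delta_{j-1-r}$. We sum over the slots and, as in \cite{BS}, use $2\Delta_j\Delta_{j'}\leq\Delta_j^2+\Delta_{j'}^2$. The expected cost is at most
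\[
\frac12\sum_j\Delta_j(\Delta_j+1)+\Big(\sum_{r\geq0}\pi_r\Big)\sum_j\Delta_j^2 .
\]
Comparison with an integral gives $\sum_{r\geq 0}\pi_r\leq 1+N\ln N+N$, and the bound follows. $\blacksquare$

\medskip
Next we define a deterministic policy, \textsf{Quantized Max-Age} (\textsf{QMA}). Put $D=\lceil\log_2(34NM)\rceil$, and call $\ell_i(t)=\lfloor\log_2h_i(t)\rfloor$ the \emph{level} of user $i$. Let $\tau$ be the first slot after the user's last reception in which it occupied its present cell, and set $g_i(t)=t-\tau+1$. Note that $1\leq g_i(t)\leq h_i(t)$. The user reports whether $g_i(t)=1$, together with the number
\[
\min\big(D,\ \ell_i(t)-\lfloor\log_2g_i(t)\rfloor\big).
\]
The BS recovers $\tau$ as the latest slot in which this user told it that $g_i=1$. It can therefore compute the estimate
\[
\hat\ell_i(t)=\min\big(\ell_i(t),\ \lfloor\log_2g_i(t)\rfloor+D\big).
\]
It serves the user with the largest estimate, breaking ties by the smallest index.

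\begin{theorem}\label{qma}
\textsf{QMA} is a deterministic local policy with $q=2(D+1)=O(\log NM)$, and $\eta^{\textsf{QMA}}\leq1360\,NM$.
\end{theorem}

\noindent\textsc{Proof:} Let $\ell(t)=\max_i\ell_i(t)$, and call the user of smallest index with this level the \emph{leader}. The cost of \textsf{QMA} is at most $2S$, where $S=\sum_t2^{\ell(t)}$. No estimate exceeds the true level. Hence the leader $i$ is scheduled unless its own estimate is too small, which requires $g_i(t)<2^{\ell(t)-D}$.

For each $\ell\geq0$, cut time into blocks of $2^\ell$ slots, and let $n_\ell$ count the blocks that contain a slot with $\ell(t)=\ell$. Let $U_k=\{t:\ell(t)\geq k\}$. If $\ell(t)=\ell\geq1$, then the $2^{\ell-1}$ slots ending at $t$ lie in $U_{\ell-1}$. Taking one such stretch from each counted block covers every slot at most twice, so $n_\ell2^{\ell-1}\leq2|U_{\ell-1}|$. Since $n_0\leq S$ and $\sum_k2^k|U_k|\leq2S$, we get
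\begin{equation}\label{blocks}
\sum_\ell n_\ell4^\ell\leq17S .
\end{equation}

Fix one of the $n_\ell$ blocks. A user has no reception between two slots of the block in which its age is at least $2^\ell$. Thus its status (level below, equal to, or above $\ell$) changes at most three times in the block. The slots with $\ell(t)=\ell$ therefore split into at most $3N+1$ intervals, each with a fixed leader. Moreover, the slots of the block in which a given user has level $\ell$ and occupies a given cell all have the same $\tau$. So the slots with $\ell(t)=\ell$ in which the leader is not scheduled are covered by $NM$ intervals, each of length at most $2^{\ell-D}$.

Delete these covering intervals. The remaining slots with $\ell(t)=\ell$ form at most $3N+1+NM\leq5NM$ intervals, which we call \emph{runs of level $\ell$}. In a run, one user is scheduled throughout and receives nothing before the last slot. Hence \eqref{quad} applies to every run.

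The runs of all levels are disjoint. By \eqref{blocks}, the deleted slots contribute at most $17NM2^{-D}S\leq S/2$ to $S$. Writing $\ell(I)$ for the level of a run $I$, the Cauchy--Schwarz inequality gives
\[
\frac{S^2}{4}\leq\Big(\sum_I2^{\ell(I)}|I|\Big)^2\leq\Big(\sum_I4^{\ell(I)}\Big)\Big(\sum_I|I|^2\Big)\leq 85NMS\cdot2\,\OPT .
\]
Thus $2S\leq1360\,NM\cdot\OPT$. $\blacksquare$

\medskip
If the horizon is known to be at most $T$, the users can report their levels with $\lfloor\log_2T\rfloor+1$ symbols. Nothing then needs to be deleted, and the same proof gives a ratio of $O(N)$. A lower bound for all finite alphabets must therefore use inputs whose length grows with $q$.

\section{Converse}
\subsection{Reports from a finite alphabet}

\begin{theorem}\label{finite}
For all $N\geq2$, all $M$ and all finite $q$, every deterministic $q$-ary local policy $\mathcal A$ has $\eta^{\mathcal A}\geq\lfloor M/2\rfloor$.
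\end{theorem}

\noindent\textsc{Proof:} We may assume $M\geq4$. Give users $1$ and $2$ a private \emph{home} cell each. All other users stay in a third cell with \Good{} channels, where round-robin service keeps their ages at most $N$. The remaining $M'=M-3$ cells are \emph{test cells}, numbered $1,\dots,M'$. Put $K=\lceil M'/2\rceil$, so that $K+1=\lfloor M/2\rfloor$. Fix an integer $J\geq2$ and set
\[
B=(K+1)J,\qquad \alpha=2^{-M'},\qquad \gamma=B^{-2B/\alpha},\qquad Q=12q/\alpha .
\]
We construct an input on which the ratio is at least $B/(J+2)$. Letting $J\to\infty$ then proves the theorem.

\head{Tracks and positions:} A \emph{track} of user $1$ or $2$ is a sequence of moves, one per slot. A move is a \emph{rest} (at home, \Good), a \emph{wait} (at home, \Bad), or a \emph{visit} to a test cell (\Bad). The user decodes packets only at home, and its home BS sees nobody else. Its report in slot $t$ is therefore determined by its own track before $t$ and its cell in slot $t$.

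Let $c(w)$ be the sum of the user's ages along the track $w$ if it is served at every rest. Suppose that $w$ ends with a rest. Appending another rest raises $c(w)$ by $1$. Appending an \emph{excursion} of at most $\lambda$ arbitrary moves, followed by a rest, raises it by at most $(\lambda+1)(\lambda+2)/2\leq3\lambda^2$ for $\lambda\geq1$.

A \emph{position} $P=(w_1,w_2,\Lambda)$ consists of tracks for the two users, of a common length $s\geq1$ and both ending with a rest, and of a power $\Lambda\geq 1$ of $B$. It is \emph{$\kappa$-light} if $c(w_1)+c(w_2)\leq\Lambda^2/\kappa$. For $t>s$, let $A^P_{i,m}(t)$ be the set of reports that user $i$ can send in test cell $m$ in slot $t$, over all continuations of $w_i$ through slot $t-1$ \emph{that visit only test cells numbered below $m$}. Define
\[
\varphi^P(t)=\sum_{m=1}^{M'}Q^m\big(|A^P_{1,m}(t)|+|A^P_{2,m}(t)|\big),\qquad
\Phi(P)=\avg_{s<t\leq s+\Lambda}\varphi^P(t).
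\]
The sets are monotone in the following sense. If the tracks of $P'$ extend those of $P$, end before slot $t$, and add no visit to a test cell numbered $m$ or higher, then
\begin{equation}\label{mono}
A^{P'}_{i,m'}(t)\subseteq A^P_{i,m'}(t)\qquad\text{for } i=1,2 \text{ and all } m'\geq m .
\end{equation}

\head{An almost minimal position:} Let $\Phi_\kappa$ be the infimum of $\Phi$ over all $\kappa$-light positions. It is nondecreasing in $\kappa$, and it is bounded because $q$ is finite. Choose $\kappa_0\geq1$ with $\varphi_0:=\Phi_{\kappa_0}>\sup_\kappa\Phi_\kappa-\gamma$. Choose a power $\beta$ of $B$ with $\beta^2\geq6K\kappa_0$.

With these constants fixed, let $\kappa$ be large, and take a $\kappa$-light position $P=(w_1,w_2,\Lambda)$ with $\Phi(P)<\varphi_0+\gamma$. Put $E=\Lambda^2/\kappa+2\Lambda$. This number bounds $s+\Lambda$. It also bounds the total cost of the two tracks when both are extended by rests up to slot $s+\Lambda$. Since $\Lambda^2\geq\kappa$, we have $\Lambda\to\infty$ and $E/\Lambda^2\to0$ as $\kappa\to\infty$. We may therefore assume that
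\begin{equation}\label{large}
\lambda_0:=\gamma\Lambda\beta^{-K}\geq1\qquad\text{and}\qquad E\leq\frac{\lambda_0^2}{2\kappa_0}.
\end{equation}

\head{Choosing the victim:} Let $s<t\leq s+\Lambda$. Suppose that the input follows $P$ up to slot $s$, that test cell $m$ is empty in slots $s+1,\dots,t-1$, and that users $1$ and $2$ enter it in slot $t$. Its BS then decides as a function of the two reports alone. Call user $i$ \emph{vulnerable at $(m,t)$} if, for each of its reports in $A^P_{i,m}(t)$, the other user has a report in $A^P_{3-i,m}(t)$ against which $i$ is not scheduled. If user $1$ is not vulnerable, one of its reports wins against every report of user $2$, and so user $2$ is vulnerable.

Colour each slot $t$ by a vector in $\{1,2\}^{M'}$ whose $m$th entry names a user that is vulnerable at $(m,t)$. Some colour $\chi$ has density at least $\alpha$ in $(s,s+\Lambda]$. We apply a density increment, a device that goes back to Roth \cite{Roth}. Split the current interval into $B$ equal parts. If $\chi$ has density below $\alpha/2$ in some part, then its density in another part exceeds the current density by at least $\alpha/(2B)$, and we continue with that part. The process stops after at most $2B/\alpha$ splits. It yields consecutive \emph{windows} $W_1,\dots,W_B$, of a common length $\Delta\geq\gamma\Lambda$ that is a power of $B$, such that $\chi$ has density at least $\alpha/2$ in each of them.

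One user occurs at least $K$ times in $\chi$, say in the entries $m_1<\dots<m_K$. Call this user $i$ the \emph{victim}, and the other user $j$ the \emph{mimic}.

Tile $(s,s+\Lambda]$ by intervals of length $\Delta$. The windows are among the tiles. Extending both tracks by rests up to the slot before a tile gives a position with third entry $\Delta$, which is $\kappa_0$-light by \eqref{large}. By \eqref{mono} with $m=1$, the average of $\varphi^P$ over every tile is therefore at least $\varphi_0$. There are at most $1/\gamma$ tiles, and $\Phi(P)<\varphi_0+\gamma$. Hence
\begin{equation}\label{window}
\avg_{t\in W}\varphi^P(t)\leq\varphi_0+1\qquad\text{for every window } W .
\end{equation}

\head{The attack:} We choose meeting times $t_k\in W_{kJ}$ for $k=1,\dots,K$, in this order. After slot $s$, the victim rests until $W_1$ begins. It then waits until $W_B$ ends, except that it visits cell $m_k$ in slot $t_k$. The mimic rests, except for one excursion in each $W_{kJ}$. That excursion will have at most $\lambda_k=\Delta\beta^{k-K-1}\geq\lambda_0$ moves. Its last move will be a visit to $m_k$ in slot $t_k$, and its earlier moves will visit only test cells below $m_k$.

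Suppose that the first $k-1$ meetings have been arranged, and write $m=m_k$ and $W=W_{kJ}$. Tile $W$ by intervals of length $\lambda_k$. For $t\in W$, define a position $P_t$ with third entry $\lambda_k$ whose tracks end just before the tile that contains $t$. The mimic's track in $P_t$ is its actual track, continued by rests. It ends with a rest because $J\geq2$. The victim's track in $P_t$ is $w_i$ followed by rests only; it serves just for comparison. The two tracks cost at most
\[
E+3\sum_{k'<k}\lambda_{k'}^2\leq\frac{\lambda_k^2}{2\kappa_0}+\frac{3K\lambda_k^2}{\beta^2}\leq\frac{\lambda_k^2}{\kappa_0},
\]
where the sum is over $k'\geq1$. So $P_t$ is $\kappa_0$-light, and averaging tile by tile gives $\avg_{t\in W}\varphi^{P_t}(t)\geq\varphi_0$.

Call $t$ \emph{spoiled} if $A^{P_t}_{j,m}(t)\neq A^P_{j,m}(t)$. By \eqref{mono}, no set with index $m$ or higher grows when we pass from $P$ to $P_t$, and at a spoiled slot one set with index $m$ shrinks. The terms with index below $m$ total at most $4qQ^{m-1}$. Therefore
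\[
\varphi^{P_t}(t)\leq\varphi^P(t)+4qQ^{m-1}-Q^m\,\mathbf 1(t\text{ is spoiled}).
\]
Averaging over $W$ and using \eqref{window}, we find that the fraction of spoiled slots is at most
\[
\frac{1+4qQ^{m-1}}{Q^m}\leq\frac{5q}{Q}<\frac\alpha2 .
\]
Hence $W$ contains an unspoiled slot of colour $\chi$, which we take as $t_k$.

Since slot $s$, the victim has visited only $m_1,\dots,m_{k-1}$. Its report in slot $t_k$ thus lies in $A^P_{i,m}(t_k)$. As the victim is vulnerable, some report in $A^P_{j,m}(t_k)=A^{P_{t_k}}_{j,m}(t_k)$ keeps it from being scheduled. The mimic follows a continuation of its track in $P_{t_k}$ that produces this report, and this is its $k$th excursion. Cell $m$ has been empty since slot $s$, because all visits in between went to lower-numbered cells. So the victim is indeed not scheduled in slot $t_k$.

\head{Comparing the costs:} End the input with $W_B$, and change the victim's channel to \Good{} in the slots $t_1,\dots,t_K$. The victim is not scheduled in these slots, so no device observes the change. Under $\mathcal A$ the victim receives nothing during the $B$ windows, and the cost is at least $B^2\Delta^2/2$.

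An offline schedule serves users $1$ and $2$ whenever they are \Good. The meetings cut the $B\Delta$ slots of the windows into gaps of length at most $(J+1)\Delta$. The victim's ages in the windows thus sum to at most $\frac12B\Delta((J+1)\Delta+1)$. The excursions cost at most $3K\Delta^2/\beta^2\leq\Delta^2/2$. The remainder of the two tracks costs at most $E$, and the maximum age of the other users sums to at most $NE$. For large $\kappa$ we obtain
\[
\OPT\leq\tfrac12B(J+1)\Delta^2+\tfrac12B\Delta+\tfrac12\Delta^2+(N+1)E\leq\tfrac12B(J+2)\Delta^2 .
\]
The ratio is at least $B/(J+2)$, as required. $\blacksquare$

\subsection{No reports}

\begin{theorem}\label{silent}
Let $N\geq2$ and $M\geq2$.
\begin{enumerate}
\item[(a)] Every deterministic silent policy $\mathcal A$ has $\eta^{\mathcal A}=\infty$.
\item[(b)] Every randomized silent policy $\mathcal A$ has $\eta^{\mathcal A}\geq cN\ln N$, where $c>0$ is an absolute constant.
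\end{enumerate}
\end{theorem}

By Theorem \ref{rand}, the bound in (b) is tight up to the constant.

\medskip
\noindent\textsc{Proof:} Group the slots into \emph{frames} of two. All users are in cell 1 in the first slot of each frame, and in cell 2 in the second. Since the policy is silent, the behaviour of BS 1 does not depend on the channels in cell 2. Offline, round-robin service in cell 2 keeps the age of a user at most $2N$ as long as it is always \Good{} there.

\head{Deterministic policies:} Consider the schedule that BS 1 follows for $F$ frames when all its transmissions fail. Let $r$ be the length of its longest run of consecutive frames devoted to one user. On each of the following two inputs, BS 1 sees only failures.

In the first input, user 1 is \Good{} in cell 1 exactly when it is not scheduled there, and it is always \Bad{} in cell 2. The other users are \Bad{} in cell 1 and \Good{} in cell 2. The policy never serves user 1 and pays at least $2F^2$, while $\OPT\leq4F(r+N)$.

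For the second input, pick a user other than the one scheduled in the longest run. During that run it is \Good{} in cell 1 and \Bad{} in cell 2. All other states are \Bad{} in cell 1 and \Good{} in cell 2. The policy pays at least $2r^2$, while $\OPT\leq6NF$. Thus
\[
\eta^{\mathcal A}\geq\max\Big(\frac{F}{2(r+N)},\ \frac{r^2}{3NF}\Big).
\]
The first term is large if $r\leq F^{2/3}$, and the second is large otherwise. Letting $F\to\infty$ proves (a).

\head{Random channels for cell 1:} For (b), we may assume that $N$ is large and that $R=\max(\eta^{\mathcal A},N)$ is finite. It suffices to show that $R=\Omega(N\ln N)$. Set
\[
\delta=N^{-1/4},\qquad\theta=\ln(1/\delta),\qquad L=\lceil\tfrac1{16}\log_2N\rceil+1,
\]
and let $B$ be the power of two in $[N^{5/4},2N^{5/4})$. Choose disjoint groups of users $G_0,\dots,G_{L-1}$ of sizes
\[
n_\ell=\lfloor N/2^{\ell+1}\rfloor\geq N/2^{\ell+2}\geq N^{15/16}/8 .
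\]
Arrange the horizon as a complete $B$-ary tree of intervals, with the root at depth $0$ and the leaves at depth $L$. A leaf has $w=N^2B^L$ frames, and every other node is the union of its $B$ consecutive children.

For each node $v$ of depth $\ell<L$ and each user $i\in G_\ell$, draw a \emph{start} uniformly from $\{1,\dots,2B\}$. In every child of $v$ whose index is at least the start, make $i$ \Good{} in cell 1 in one uniformly random frame. All draws are independent, and all other states in cell 1 are \Bad. Probabilities below refer to these draws and to the seed.

Let $p_i(v)$ be the fraction of the frames of $v$ in which BS 1 schedules $i$. For a node $v$ of depth $\ell$, define
\[
x(v)=\max\Big(\delta,\ \sum_{\ell'\geq\ell}\sum_{i\in G_{\ell'}}p_i(v)\Big),
\]
so that $x(v)=\delta$ at the leaves. With $\psi(p)=-\ln\max(1-p,\delta)$, define for $\ell<L$
\[
z(v)=\avg_{u\text{ child of }v}\ \sum_{i\in G_\ell}\psi(p_i(u)),\qquad Y(v)=\min\big(N^{1/8},1/z(v)\big).
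\]
Informally, $x(v)$ is the attention paid to this scale and the finer ones, and $z(v)$ is the rate at which BS 1 searches $G_\ell$.

\head{A competitive policy searches quickly at every node:} Fix $v$ of depth $\ell<L$, and write $n=n_\ell$. We claim that for every $k\leq B/2$ that is an integer power of two,
\begin{equation}\label{tail}
\mathbb P\Big(z(v)\leq\frac{n\theta}{32k}\Big)\leq\frac{26R}{k}.
\end{equation}
This is trivial for $k<N$, so let $k\geq N$. Cut the children of $v$ into \emph{stretches} of $2k$ consecutive children. Call a stretch \emph{cold} if the sum of $\psi(p_i(u))$ over its children $u$ and over $i\in G_\ell$ is at most $n\theta/8$. On the event in \eqref{tail}, at least half of the stretches are cold. By Markov's inequality, it suffices to show that a fixed stretch is cold with probability at most $13R/k$.

Let $I$ and $I'$ be the first and second halves of the stretch. Let $V$ be the set of users of $G_\ell$ whose start at $v$ lies in $I$. Let $\mathcal E$ be the event that some user of $V$ receives nothing from BS 1 during $I'$. We bound $\mathbb P(\mathcal E)$ from both sides.

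\emph{Upper bound.} Let $\Delta\geq w$ be the number of frames in a child of $v$. A \emph{collision} occurs if two users of $V$ are \Good{} in cell 1 in the same frame of $I'$. Its probability is at most $kn^2/\Delta\leq1/B\leq R/k$. Complete the input as follows. If there is no collision, the users of $V$ are \Bad{} in cell 2 during $I'$. All other states in cell 2 are \Good. This random input is independent of the seed.

Offline, use round-robin service in cell 2 and, if there is no collision, serve the users of $V$ in cell 1 in their \Good{} frames of $I'$. The maximum age is at most $4\Delta$ during $I'$ and the next $2N$ slots, and at most $2N$ at all other times. The horizon has $2B^Lw$ slots, and $4NB^Lw\leq\Delta^2$. Hence
\[
\OPT\leq\Delta^2+4\Delta(2k\Delta+2N)\leq10k\Delta^2 .
\]
The expected cost of $\mathcal A$ is therefore at most $10Rk\Delta^2$. If $\mathcal E$ occurs without a collision, some user receives nothing for $2k\Delta$ slots, and $\mathcal A$ pays at least $2k^2\Delta^2$. It follows that $\mathbb P(\mathcal E)\leq6R/k$.

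\emph{Lower bound.} Call a user of $G_\ell$ \emph{missed} if it receives nothing from BS 1 between the beginning of $v$ and the end of $I'$. Every user whose start exceeds $B$ is missed. By Hoeffding's inequality, at least $n/4$ users are missed, except with probability at most $e^{-n/8}\leq1/B\leq R/k$.

Condition on the seed, on the draws at all nodes other than $v$, and on the outcomes of the transmissions of BS 1 up to the end of $I'$. This fixes the decisions of BS 1 up to that time, the set of missed users, and whether the stretch is cold. Each outcome constrains the draws of just one user. The draws of different users at $v$ thus remain independent; this is the rectangle property familiar from communication complexity \cite{KN}. For a missed user $i$, the constraint is that its \Good{} frames avoid the frames in which it was scheduled. By Bayes' rule, the conditional probability that $i\in V$ is at least
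\begin{equation}\label{bayes}
\frac{k}{2B}\prod_{u\text{ in the stretch}}\big(1-p_i(u)\big).
\end{equation}

Suppose that the stretch is cold and that at least $n/4$ users are missed. At most $n/8$ users have $\sum_u\psi(p_i(u))\geq\theta$, where $u$ runs over the stretch. For every other user the truncation in $\psi$ is inactive, and the product in \eqref{bayes} exceeds $e^{-\theta}=\delta$. So at least $n/8$ missed users lie in $V$ independently, each with probability at least $k\delta/(2B)$. The conditional probability of $\mathcal E$ is then at least
\[
1-\exp\Big(-\frac{nk\delta}{16B}\Big)\geq1-\exp\big(-N^{7/16}/256\big)\geq\frac12 .
\]
Consequently $\mathbb P(\text{cold})\leq2\,\mathbb P(\mathcal E)+R/k\leq13R/k$, which proves \eqref{tail}.

For $0<a\leq N^{1/8}$, apply \eqref{tail} with the largest power of two $k\leq n\theta a/32$. This $k$ is at most $B/2$ for large $N$. We get $\mathbb P(Y(v)\geq a)\leq A/a$, where $A=1664R/(n\theta)$. Therefore, for an absolute constant $c_1$,
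\begin{equation}\label{moment}
\mathbb E\sqrt{Y(v)}\leq\int_0^\infty\min\big(1,A/b^2\big)\,db=2\sqrt A\leq c_1\,2^{\ell/2}\sqrt{\frac{R}{N\ln N}} .
\end{equation}

\head{Searching quickly neglects the finer scales:} We next show that, for every outcome and every node $v$ of depth $\ell<L$,
\begin{equation}\label{scales}
x(v)^{-1/4}\leq\frac12\avg_{u\text{ child of }v}x(u)^{-1/4}+4\sqrt{Y(v)} .
\end{equation}
We may assume that $\avg_ux(u)^{-1/4}\leq2x(v)^{-1/4}$, since otherwise the first term suffices. For $0<\rho\leq1$ we have
\[
-\ln\rho\leq12(\rho^{-1/12}-1)\leq12(1-\rho)\rho^{-1/12}.
\]
For $i\in G_\ell$ and a child $u$, the number $\rho=\max(1-p_i(u),\delta)$ satisfies $1-\rho\leq p_i(u)$. It also satisfies $\rho\geq x(u)$, because frames given to $i$ are not given to deeper groups. Hence $\psi(p_i(u))\leq12\,p_i(u)\,x(u)^{-1/12}$.

Put $y(u)=\sum_{i\in G_\ell}p_i(u)$. Then $y(u)\leq1$ and $\avg_uy(u)\leq x(v)$. By H\"older's inequality,
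\[
z(v)\leq12\Big(\avg_uy(u)^{3/2}\Big)^{2/3}\Big(\avg_ux(u)^{-1/4}\Big)^{1/3}
\leq12\cdot2^{1/3}\,x(v)^{7/12}\leq16\,x(v)^{1/2}.
\]
So $x(v)^{-1/4}\leq4z(v)^{-1/2}$. Also $x(v)^{-1/4}\leq\delta^{-1/4}=N^{1/16}$. Together these give $x(v)^{-1/4}\leq4\sqrt{Y(v)}$, which proves \eqref{scales}.

\head{Summing over the scales:} Let $X_\ell$ be the average of $\mathbb E\big(x(v)^{-1/4}\big)$ over the nodes of depth $\ell$. Then $X_0\geq1$ and $X_L=N^{1/16}\leq2^{L-1}$. Iterating \eqref{scales} and using \eqref{moment}, we obtain
\[
1\leq X_0\leq2^{-L}X_L+4c_1\sqrt{\frac{R}{N\ln N}}\ \sum_{\ell\geq0}2^{-\ell/2}
\leq\frac12+14\,c_1\sqrt{\frac{R}{N\ln N}} .
\]
Hence $R\geq N\ln N/(28c_1)^2$, which proves (b). $\blacksquare$

\end{document}
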